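# Lossless Data Splitting for Model-free Mediator Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediator selection uses one sample twice, for the exposure–mediator path and for the mediator–outcome path. When the outcome model is unrestricted, the two analyses are dependent. The usual remedy, data splitting, gives up a constant fraction of the information on at least one path. We show that this loss is avoidable. We withhold a vanishing fraction of the $n$ rows, with probabilities tilted by a hidden random vector, and release the other rows unaltered. For the means of $p$ bounded scores, the hidden vector yields p-values that are valid given all the released rows and asymptotically equal to those of the full-sample $z$-tests. Validity holds in finite samples for every distribution, up to an error $\delta$ chosen by the user. The total loss is of order $(p/n)^{1/3}$ up to logarithms, and no split does better. As a consequence, adaptive mediator selection rules can be given finite-sample false discovery rate (FDR) control, for any dependence and any outcome model, with no asymptotic loss of discoveries under stability and convergence conditions. For larger $p$, we bound the dependence between the two paths independently of $n$ and $p$.

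**Keywords**: Data splitting; FDR; high-dimensional mediators; selective inference

## 1 Introduction

Imaging and omics studies often ask which of many measurements carry the effect of an exposure $X$ to an outcome $Y$. A candidate $M_j$ must be related to the exposure (path-a) and, given the other variables, to the outcome (path-b). Much of the power of modern methods comes from letting the evidence on each path reduce the multiplicity on the other. This requires the two kinds of evidence to be independent.

As a motivating example, let $X=\pm1$ be a fair coin, let $M_j\sim N(0,1)$ be independent of $X$, and let $Y=X(M_j^2-1)$. Path-a is null and $\mathbb E[Y\mid X]=0$. Nevertheless, the path statistics $\sum_iX_iM_{ij}$ and $\sum_iY_iM_{ij}$ have correlation $2/\sqrt{10}$ for every $n$. Selection on path-b therefore biases the test of path-a.

Existing methods mostly assume this difficulty away. Dai et al. (2022) and Xu and Chan (2026) use the asymptotic independence of the paths in regression models. AdaFilter (Wang et al., 2022) and the joint mirror procedure (Deng et al., 2024) assume independent p-values. Dai et al. (2024) allow correlated mediators, but control the family-wise error rate on path-a. Our starting point is the method of Wang et al. (2025), which leaves the outcome model unrestricted. Its FDR guarantee requires data splitting, weak dependence and $p\to\infty$. Its authors suggest, on numerical grounds, that splitting may be dispensable.

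The cost of splitting is an old concern (Cox, 1975; see Neufeld et al., 2026, for a review). Gui et al. (2026) choose the split ratio adaptively, but test on the held-out rows alone. Data carving recovers unused information, but must know the selection rule (Fithian et al., 2014; Panigrahi, 2023). Randomization, fission and thinning can accommodate arbitrary selection, but their finite-sample guarantees need a parametric family (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Dharamshi et al., 2025). Efficient finite-sample inference for a bounded mean is also known (Romano and Wolf, 2000; Ming et al., 2026), but not conditionally on rows that an analyst has inspected.

Our strategy is to bias the split by a secret amount. The bias hides path-a from the analyst and leaves path-b intact. Whoever holds the secret can undo the bias and test path-a at full efficiency. This paper makes five contributions:

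1. We construct a split with finite-sample nonparametric inference given all released rows (Theorem 1).
2. We show that both paths keep asymptotically all their information when $p\log n=o(n)$ (Theorem 2).
3. We prove that the rate $(p/n)^{1/3}$ is optimal up to logarithms, and that $p=o(n)$ is necessary (Theorem 3).
4. We obtain finite-sample FDR control for mediators with the asymptotic power of unsplit adaptive rules (Theorems 4 and 5).
5. For Gaussian mediators in any dimension, we bound the information that the outcome leaks between the paths (Theorem 6).

## 2 Method

### 2.1 Model settings

The rows $O_i=(X_i,\mathbf V_i,\mathbf M_i,Y_i)$, $i\in[n]$, are i.i.d. with law $F$. Here $\mathbf V$ contains the confounders and $\mathbf M\in\mathbb R^p$. Following Wang et al. (2025), we test $H_{0j}=H_{aj}\cup H_{bj}$, where
$$H_{aj}:\ M_j\perp\!\!\!\perp X\mid \mathbf V,\qquad H_{bj}:\ Y\perp\!\!\!\perp M_j\mid M_{-j},X,\mathbf V .$$
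With $\mathcal H$ the set of true nulls, $\mathrm{FDR}(\widehat S)=\mathbb E\big[|\widehat S\cap\mathcal H|/(|\widehat S|\vee1)\big]$.

**Assumption A.** $X\in[0,1]$, and $\pi(\mathbf V)=\mathbb E[X\mid\mathbf V]$ is known.

**Assumption B.** For each $j$ there are a statistic $C_j$ of the sample, containing every column except $M_j$, and a known kernel which, under $H_{bj}$, is the law of the column $M_j$ given $C_j$.

For a bounded exposure, both assumptions hold in the Model-X setting (Candès et al., 2018). Assumption A holds in a randomized trial. Assumption B holds for Gaussian mediators with unknown linear mean and unknown covariance, by conditioning on sufficient statistics (Huang and Janson, 2020). Neither restricts the law of $Y$ given the other variables.

Fix functions $g_j$ with values in $[-1,1]$ and define the *scores*
$$s_j(O)=\{X-\pi(\mathbf V)\}\,g_j(M_j,\mathbf V).$$
Put $s_0=1$, $s=(s_0,\dots,s_p)$, $\theta=\mathbb Es(O)$ and $\sigma_j^2=\operatorname{Var}s_j(O)$. Then $H_{aj}$ implies $\theta_j=0$. For $\vartheta\in[-1,1]$, the full-sample statistic for testing $\theta_j=\vartheta$ is
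$$Z_j(\vartheta)=\frac{\sum_{i=1}^n\{s_j(O_i)-\vartheta\}}{\sqrt{n\,\mathbb E\{s_j(O)-\vartheta\}^2}} .$$

Theorems 1 and 2 do not use the mediation structure. They hold for any known measurable scores with values in $[-1,1]$. Throughout, $\Phi$ and $\phi$ are the standard normal distribution and density functions, and $c,C$ are positive universal constants.

### 2.2 Preliminaries

Physicists sometimes blind an analysis by adding or removing an undisclosed number of events (Klein and Roodman, 2005). We use a multivariate form of this device and base the inference on the undisclosed quantity itself. Conditioning on everything the analyst sees follows Fithian et al. (2014) and Leiner et al. (2025).

Fix $\epsilon,\delta\in(0,1/3]$. Let $\chi(x)$ be $x$ truncated to $[-\epsilon/2,\epsilon/2]$, and put
$$w(x)=1-\epsilon-\chi(x),\qquad \tau=\frac{\epsilon}{4\sqrt{(p+1)\log(n/\delta)}} .$$

**Definition 1 (Tilted split).** Independently of the sample and of each other, draw $h\sim N(0,\tau^2I_{p+1})$ and uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. Let $A=\{i:\xi_i\le w(h^\top s(O_i))\}$. Release $T=(A,(O_i)_{i\in A})$ and keep $h$ hidden.

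The number of withheld rows, $N=n-|A|$, has mean $\epsilon n$ by the symmetry of $h$.

On $[-\epsilon/2,\epsilon/2]$ define $\varphi(x)=\log(1-\epsilon-x)$ and $\psi(x)=\log(\epsilon+x)$. Continue each function beyond the endpoints by its second-order Taylor polynomial there. Both are then concave and $C^2$ on $\mathbb R$. Define the density
$$k_\theta(h\mid T)\ \propto\ \exp\Big\{-\frac{\|h\|^2}{2\tau^2}+\sum_{i\in A}\varphi\big(h^\top s(O_i)\big)+N\psi(h^\top\theta)\Big\}.\tag{1}$$
It depends on $F$ only through $\theta$. The middle term resembles the dual of empirical likelihood (Owen, 1988).

**Definition 2 (Pivot).** Let $d\in\mathbb R^{p+1}$ have $d_j=1$, $d_0=-\vartheta$ and all other entries zero. Set
$$\ell(t)=-\frac{\|h+td\|^2}{2\tau^2}+\sum_{i\in A}\varphi\big((h+td)^\top s(O_i)\big),\qquad U_j(\vartheta)=\frac{\int_{-\infty}^0e^{\ell(t)}dt}{\int_{-\infty}^{\infty}e^{\ell(t)}dt}.$$

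### 2.3 Mediator selection algorithm

Let $q\in(0,1)$ be the target level.

- **Step 1: Split the sample.** Generate $(T,h)$ as in Definition 1.

- **Step 2: Compute the statistics for both paths.** For path-a, let $P_j^a=2\min\{U_j(0),1-U_j(0)\}$. For path-b, compute any statistics $P_j^b\in[0,1]$ from $T$, for example from a random forest.

- **Step 3: Make a provisional selection.** By any measurable rule, compute from $(T,h)$ a set $R\subseteq[p]$ and budgets $B_j\ge0$ with $\sum_jB_j\le q$. Put $D_j=\mathbf 1\{j\in R\}/(|R|\vee1)$. Web Appendix A describes the *mirror rules*, which are natural choices.

- **Step 4: Calibrate.** Define two averaging operators.
  - $\mathbb E_j^a$ holds $T$ fixed and replaces $h_j$ by $h_j+t$. Here $t$ has density proportional to $e^{\ell(t)}$, with $\vartheta=0$.
  - $\mathbb E_j^b$ holds $h$ and the $\xi_i$ fixed, redraws the column $M_j$ from the kernel of Assumption B, and recomputes $T$.

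  For $l\in\{a,b\}$ let $\gamma_j^l=\min\{1,\mathbb E_j^lB_j/\mathbb E_j^lD_j\}$, taken to be $1$ if the denominator vanishes. Put $W_j=\min(\gamma_j^a,\gamma_j^b)D_j$.

- **Step 5: Set the cut-off.** Draw an independent uniform $\zeta\in(0,1)$. Let $\widehat S$ be the largest set $S$ such that $W_j|S|\ge\zeta$ for all $j\in S$. It exists because such sets are closed under unions.

Step 4 is conditional calibration (Fithian and Lei, 2022) with the random budgets of Luo et al. (2022). Step 5 is due to Xu and Ramdas (2023). The new ingredient is $\mathbb E_j^a$. Redrawing $X$ or $M_j$ under $H_{aj}$ would require redrawing $Y$, whose law is unknown. Redrawing $h_j$ leaves every released row unchanged.

### 2.4 Quantification of the path-a effects

Suppose an analyst chooses a nonempty set $S$ from $T$ in any way, including informal exploration. For $j\in S$, report
$$\Big\{\vartheta:\ \frac{\alpha}{2|S|}\le U_j(\vartheta)\le1-\frac{\alpha}{2|S|}\Big\}.$$
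By Theorem 1 below, these sets cover $(\theta_j)_{j\in S}$ simultaneously with probability at least $1-\alpha-\delta$. The correction involves only $|S|$, although the analyst has seen almost the whole sample.

### 2.5 Theoretical results

All proofs are in Web Appendix B. Let $Q$ be the law of $(T,h)$ under which $T$ has its true distribution and $h$ has conditional density (1).

**Theorem 1 (Validity).** *For every $n$, $p$ and $F$, the true law of $(T,h)$ is within total variation distance $\delta$ of $Q$. Under $Q$, each $U_j(\theta_j)$ is uniform on $[0,1]$ conditionally on $T$.*

Conditioning on $T$ thus removes the whole nonparametric nuisance, including the dependence among the scores. The next result shows how little this costs.

**Theorem 2 (Efficiency).**

*(a) For every $j$ with $\sigma_j>0$ and every $\vartheta\in[-1,1]$,*
$$\mathbb E\big\{U_j(\vartheta)-\Phi(Z_j(\vartheta))\big\}^2\le C\Big\{\epsilon+\frac{p\log(n/\delta)}{n\epsilon^2\sigma_j^2}\Big\}.$$

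*(b) If $f(O)$ has mean $0$ and variance $1$, then*
$$\mathbb E\Big\{\frac1{\sqrt n}\sum_{i\in A}f(O_i)-\frac1{\sqrt n}\sum_{i=1}^nf(O_i)\Big\}^2\le2\epsilon+2n\tau^2\|\mathbb E[fs]\|^2 .$$

Part (a) covers both null and alternative values of $\vartheta$. In the mediation problem, the bound in (b) equals $2\epsilon$ whenever $\mathbb E[f\mid X,\mathbf V,\mathbf M]=0$. This includes the likelihood score of every regular outcome model. Neither path loses a constant fraction of its information.

**Remark 1.** No information is counted twice. The tilt shifts the released means by an unknown amount much larger than $n^{-1/2}$, so $T$ says almost nothing about $\theta$ on that scale. The split divides the information by parameter, whereas a random split divides it by row.

For the lower bound, let $s_1(O),\dots,s_p(O)$ be independent signs with means $\theta_j\in[-1/2,1/2]$, and let the law of the rest of $O$ given these signs be free of $\theta$. This describes a randomized trial with binary mediators. A *splitting scheme* is any randomized map from the sample to a set $A$ and functions $U_j(\cdot)\in[0,1]$. It has *parameters* $(\epsilon,\delta,\Delta)$ if, for all $\theta$ and $j$:

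- $\mathbb E N\le\epsilon n$;
- the law of $(T,U_j(\theta_j))$ is within total variation distance $\delta$ of that of $T$ paired with an independent uniform variable;
- $\mathbb E\{U_j(\theta_j)-\Phi(Z_j(\theta_j))\}^2\le\Delta$.

**Theorem 3 (Optimality).** *There is a universal $\epsilon_0>0$ such that every scheme with $0<\epsilon\le\epsilon_0$ satisfies*
$$\Delta+\delta\ \ge\ \frac{c}{1+n\epsilon^2\log(1/\epsilon)/p}.\tag{2}$$
*Let $\Pi(n,p)$ be the infimum of $\epsilon+\delta+\Delta$ over all schemes. For $n\ge3$,*
$$c\min\Big\{1,\Big(\frac p{n\log n}\Big)^{1/3}\Big\}\le\Pi(n,p)\le C\Big(\frac{p\log n}n\Big)^{1/3}.$$
*Moreover, $\Pi(n,p)\to0$ requires $p=o(n)$. Schemes that choose $A$ independently of the data always have $\epsilon+\delta+\Delta\ge c$.*

We now return to mediator selection.

**Theorem 4 (FDR control).** *Under Assumptions A and B, the algorithm of Section 2.3 has $\mathrm{FDR}(\widehat S)\le q+2\delta$. This holds for all $n$ and $p$, any dependence among the mediators, any outcome model, and any choices in Steps 2 and 3.*

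Running the algorithm at level $q-2\delta$ gives control at level $q$.

To study power, we use a mirror rule in Step 3 and compare $\widehat S$ with an unsplit, uncalibrated benchmark $\bar R$. The benchmark applies the same rule to full-sample p-values $\bar P_j=(\bar P_j^a,\bar P_j^b)$. Here $\bar P_j^a$ is a function of $C_j$, and $\bar P_j^b$ is uniform under the kernel of Assumption B, as in a conditional randomization test. Let $J$ be an independent uniform index in $[p]$. As $n\to\infty$, assume $\delta\to0$ and the following.

- **(C1) Stability.** $P_J^l-\bar P_J^l\to0$ in probability for $l\in\{a,b\}$.
- **(C2) Empirical convergence.** The empirical law of the $\bar P_j$ converges weakly, in probability, to a law $\mu$ with a density. The rule is regular at $\mu$ (Web Appendix A).
- **(C3) Local effects.** For each $j$ there are a law $F_{aj}$ with $\theta_j=0$ and a law $F_{bj}$ under which the kernel of Assumption B is the true conditional law. Along every sequence $j=j_n$, both $F_{aj}^n$ and $F_{bj}^n$ are mutually contiguous with $F^n$.

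Theorem 2 supplies (C1) for path-a, and for path-b statistics that are asymptotically linear and orthogonal to the scores.

**Theorem 5 (No loss of discoveries).** *Under Assumptions A and B and (C1)–(C3), $|\widehat S\,\triangle\,\bar R|/(|\bar R|\vee1)\to0$ in probability.*

When $p$ is comparable to $n$ or larger, Theorem 3 rules out a lossless split of the rows. For Gaussian mediators one can release residuals instead. Condition on all $(X_i,\mathbf V_i)$. Suppose $\mathbf M_i\sim N(\mu_i,\Sigma)$, with $\mu_i$ an unknown affine function of $(X_i,\mathbf V_i)$ and $\Sigma$ known and positive definite. Let $u\in\mathbb R^n$ be the residual of the column $X$ on $(1,\mathbf V)$, scaled to unit length. Form the $n\times p$ matrix $\mathbf M'$ by adding independent $N(0,\lambda^2\Sigma)$ noise to each row. Give the two paths the data
$$\mathbf Z^a=\mathbf M'^\top u/\sqrt{1+\lambda^2},\qquad T'=\big((I-uu^\top)\mathbf M',\ Y_1,\dots,Y_n\big).$$

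**Theorem 6 (Any dimension).** *Suppose $Y$ takes at most $L$ values, with an arbitrary conditional law. Every true $H_{aj}$ or $H_{bj}$ remains true for $\mathbf M'$. For all $n$, $p$ and $\Sigma$, the mutual information satisfies*
$$I(\mathbf Z^a;T')\le\lambda^{-2}\log L .$$
*Consequently, if an event has probability at most $e^{-K}$ when $\mathbf Z^a$ and $T'$ come from two independent samples with this design, it has probability at most $(\lambda^{-2}\log L+\log2)/K$ when they come from one sample.*

For fixed $\lambda$ and $L$, every guarantee on the false discovery proportion or on power that holds with probability tending to one for two samples therefore holds for one sample. A continuous outcome can be binned, which preserves $H_{bj}$.

## 3 An Example

We verify (C1) and (C3) in the classical linear model. Let $X\sim\mathrm{Bernoulli}(1/2)$, with no confounders, and
$$\mathbf M=(2X-1)\boldsymbol\alpha+\boldsymbol\varepsilon_1,\qquad Y=\beta_0X+\mathbf M^\top\boldsymbol\beta+\varepsilon_2 .$$
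The errors $\boldsymbol\varepsilon_1\sim N(0,\Sigma)$ and $\varepsilon_2\sim N(0,1)$ are independent of each other and of $X$. The unknown $\Sigma$ has unit diagonal and smallest eigenvalue bounded below. Assume $\max_{j\in[p]}(|\alpha_j|+|\beta_j|)=O(n^{-1/2})$ and $p\log^3n=o(n)$.

Take $\delta=1/n$ and $\epsilon=(p\log^3n/n)^{1/3}$, and let $g_j$ be $M_j/\log n$ truncated to $[-1,1]$. Let $C_j$ consist of the other columns and the inner products of the column $M_j$ with $1,X,M_1,\dots,M_p$.

The benchmark uses the two-sided least squares $t$-tests of $\alpha_j$ and $\beta_j$. The first is a function of $C_j$. The second is exactly uniform under the kernel, which redraws the residual of $M_j$ on $(1,X,M_{-j})$ uniformly on a sphere. Let $P_j^b$ be the second test computed on the released rows.

**Path-a.** With probability tending to one, no $g_j$ is truncated in the sample. Also $\sigma_j^2\sim1/(4\log^2n)$. Hence $Z_j(0)$ differs from the $t$-statistic by $o_P(1)$, and the bound in Theorem 2(a) is $O(\epsilon)$.

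**Path-b.** The singular values of a $k\times m$ matrix with independent isotropic sub-Gaussian rows lie in $\sqrt k\pm(C\sqrt m+t)$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Apply this to the whitened design, with a union bound over all sets of $\lceil\sqrt\epsilon\,n\rceil$ rows. Since $N\le\sqrt\epsilon\,n$ with probability tending to one, the released Gram matrix dominates $1-o_P(1)$ times the full one.

Let $r$ and $r_A$ be the residuals of $M_j$ on $(1,X,M_{-j})$ in the full and released samples, with $r_A$ padded by zeros. Then $\|r_A\|/\|r\|\to1$ and $r^\top r_A=\|r_A\|^2$, so the angle between them tends to zero. The $t$-statistic is $\beta_j\|r\|+r^\top\varepsilon_2/\|r\|$ divided by a consistent scale estimate. The error vector is independent of the design and of $A$, and $\beta_j\|r\|=O_P(1)$. The two $t$-statistics therefore differ by $o_P(1)$.

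**Contiguity.** Setting $\alpha_j=0$, or $\beta_j=0$, is a conditionally Gaussian shift with tight noncentrality. This gives (C3).

Under (C2), the model-free procedure thus makes asymptotically the same discoveries as the parametric full-sample rule. It keeps FDR control when the outcome model is wrong or (C2) fails.

## 4 Discussions

A split that depends on the data can serve both paths at asymptotically full efficiency. Theorems 1 and 2 also apply outside mediation, whenever an analyst explores raw data before choosing among prespecified bounded means.

The results have limits. Validity holds at every sample size, but efficiency needs $n$ to be much larger than $p\log n$, and our constants are conservative. Theorem 2 is uninformative for the Alzheimer's study of Wang et al. (2025), where $p/n\approx1/2$. We report no simulations. Step 4 requires numerical averaging for each provisional discovery, and we treat those averages as exact. Theorem 6 transfers guarantees that hold with high probability, and does not give exact FDR control. Removing the logarithmic gap in Theorem 3 and allowing an estimated $\pi(\mathbf V)$ remain open.

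## Web Appendix A: Choices of the provisional rule

A *mirror rule* consists of a constant $\kappa>0$ and a fixed finite list of pairs $(r_k,m_k)$ of bounded Borel functions on $[0,1]^2$. The functions are continuous almost everywhere, with $r_k\in\{0,1\}$ and $m_k\ge0$. They satisfy
$$\int_0^1(m_k-r_k)(u,v)\,du\ge0\ \text{ for all }v,\qquad\int_0^1(m_k-r_k)(u,v)\,dv\ge0\ \text{ for all }u.\tag{3}$$

Given $P_j=(P_j^a,P_j^b)$, the rule finds the last $k$ such that
$$\sum_jr_k(P_j)\ge\kappa p\qquad\text{and}\qquad\sum_jm_k(P_j)\le q\sum_jr_k(P_j).$$
It returns $R=\{j:r_k(P_j)=1\}$ and $B_j=m_k(P_j)/|R|$. If no $k$ qualifies, it returns $R=\emptyset$ and zero budgets.

The rule is *regular at $\mu$* if, when averages over $j$ are replaced by integrals against $\mu$, some $k$ qualifies and neither inequality is an equality for any $k$.

With $t$ ranging over a grid, examples are:

- **AdaFilter:** $r=\mathbf 1\{u\vee v\le t\}$ and $m=t\,\mathbf 1\{u\wedge v\le t\}$.
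- **Joint mirror:** $r$ is the indicator of a rejection region, and $m(u,v)=r(1-u,v)+r(u,1-v)$.
- **Product filter**, a p-value analogue of Wang et al. (2025): $r=\mathbf 1\{\Phi^{-1}(u)\Phi^{-1}(v)\ge t\}$ and $m(u,v)=r(1-u,v)$.

## Web Appendix B: Proofs

Write $x_i=h^\top s(O_i)$ and $y_i=|x_i|\mathbf 1\{|x_i|>\epsilon/2\}$. Note that $|x_i-\chi(x_i)|\le y_i$ and $1/2\le w\le1$.

### B.1: Technical Lemmas

**Lemma B1** (Bakry and Émery, 1985). *Let $k$ be a positive $C^2$ density such that $\log k(h)+\|h\|^2/(2\tau^2)$ is concave. For every density $k^*$ with $\log(k^*/k)$ locally Lipschitz,*
$$\mathrm{KL}(k^*\|k)\le\frac{\tau^2}2\int\|\nabla\log(k^*/k)\|^2k^* .$$

**Lemma B2.** *We have $\tau^2(p+1)\le\epsilon^2/16$ and $\mathbb Ey_1^2\le\epsilon^2\delta^2/(8n^2)$.*

*Proof.* Put $z=2\sqrt{\log(n/\delta)}\ge2$, so that $\tau\sqrt{p+1}=\epsilon/(2z)\le\epsilon/4$. Given $O_1$, the variable $x_1$ is centered normal with standard deviation at most $\epsilon/(2z)$. For standard normal $G$,
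$$\mathbb E[G^2\mathbf 1\{|G|>z\}]\le2(z+1/z)\phi(z)\le ze^{-z^2/2}=z\delta^2/n^2 .$$
Multiplying by $\epsilon^2/(4z^2)$ proves the claim. ∎

**Lemma B3.** *For all $x\in\mathbb R$ and $v>0$,*
$$|\Phi(x/\sqrt v)-\Phi(x)|\le\min\{1,|v-1|\}.\tag{4}$$
*If $\ell$ is $C^2$ and $0<\Lambda\le-\ell''\le\rho\Lambda$, then*
$$\Big|\frac{\int_{-\infty}^0e^\ell}{\int_{-\infty}^\infty e^\ell}-\Phi\Big(\frac{-\ell'(0)}{\sqrt\Lambda}\Big)\Big|\le2(\rho-1).$$

*Proof.* For $v\ge1/2$, the derivative of $\Phi(x/\sqrt v)$ in $v$ has absolute value below $1$. For $v<1/2$, the left side of (4) is at most $1/2$. This proves (4).

Let $t_0$ be the mode of $\ell$. Taylor's theorem shows that $e^\ell/\int e^\ell$ is at least $\rho^{-1/2}$ times the $N(t_0,1/(\rho\Lambda))$ density. The ratio of integrals is therefore within $1-\rho^{-1/2}\le\rho-1$ of $\Phi(-t_0\sqrt{\rho\Lambda})$.

By the mean value theorem, $\ell'(0)=\Lambda_1t_0$ for some $\Lambda_1\in[\Lambda,\rho\Lambda]$. Hence $-t_0\sqrt{\rho\Lambda}=-\ell'(0)/\sqrt{v\Lambda}$, where $v=\Lambda_1^2/(\rho\Lambda^2)\in[1/\rho,\rho]$. Now apply (4). ∎

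**Lemma B4** (Xu and Ramdas, 2023). *In Step 5, $\mathbb E\big[\mathbf 1\{j\in\widehat S\}/(|\widehat S|\vee1)\mid W\big]\le W_j$.*

*Proof.* The set $\widehat S(\zeta)$ shrinks as $\zeta$ grows. Assume $j$ is selected for some $\zeta>0$, and let $\zeta^*$ be the supremum of such values. For $\zeta<\zeta'<\zeta^*$ we have $|\widehat S(\zeta)|\ge|\widehat S(\zeta')|\ge\zeta'/W_j$. Thus $1/|\widehat S(\zeta)|\le W_j/\zeta^*$ on $(0,\zeta^*)$. Integrate over $\zeta$. ∎

### B.2: Proof of Theorem 1

Given $h$, a row is withheld with probability $\omega(h)=\epsilon+\mathbb E[\chi(x_1)\mid h]\ge\epsilon/2$. Integrating out the withheld rows gives the true conditional density
$$k^*(h\mid T)\ \propto\ e^{-\|h\|^2/(2\tau^2)}\,\omega(h)^N\prod_{i\in A}w(x_i).$$
Its log-ratio to (1) is locally Lipschitz. For almost every $h$,
$$\nabla\log\frac{k^*}{k_\theta}=\sum_{i\in A}s(O_i)\{(\log w)'-\varphi'\}(x_i)+N\Big\{\frac{\nabla\omega(h)}{\omega(h)}-\theta\,\psi'(h^\top\theta)\Big\}.\tag{5}$$
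Both $\|s\|$ and $\|\theta\|$ are at most $\sqrt{p+1}$.

*The first term.* The expression in braces vanishes when $|x_i|<\epsilon/2$. When $|x_i|>\epsilon/2$, its absolute value is
$$|\varphi'(x_i)|\le2+4|x_i|\le(4/\epsilon+4)y_i\le2y_i/\epsilon^2 .$$

*The second term.* Put $\bar y=\mathbb E[y_1\mid h]$ and $\bar x=h^\top\theta=\mathbb E[x_1\mid h]$. We use three bounds:

- $\|\nabla\omega-\theta\|=\|\mathbb E[s(O_1)\mathbf 1\{|x_1|>\epsilon/2\}\mid h]\|\le2\sqrt{p+1}\,\bar y/\epsilon$.
- $|\omega-\epsilon-\chi(\bar x)|\le\bar y$, because $\chi$ is 1-Lipschitz and fixes $\mathbb E[\chi(x_1)\mid h]$.
- $|\bar x-\chi(\bar x)|\le\bar y$, by Jensen's inequality.

By the definition of $\psi$,
$$\psi'(\bar x)=\frac1{\epsilon+\chi(\bar x)}-\frac{\bar x-\chi(\bar x)}{\{\epsilon+\chi(\bar x)\}^2}.$$
Since $\omega$ and $\epsilon+\chi(\bar x)$ are at least $\epsilon/2$, each of the three errors contributes at most $4\sqrt{p+1}\,\bar y/\epsilon^2$ to the second pair of braces in (5).

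The norm of (5) is therefore at most $\sqrt{p+1}\,\epsilon^{-2}(2\sum_{i=1}^ny_i+12n\bar y)$. Under the true law, its second moment is at most $196(p+1)n^2\epsilon^{-4}\mathbb Ey_1^2$. Lemmas B1 and B2 give
$$\mathbb E\,\mathrm{KL}(k^*\|k_\theta)\le\frac12\cdot\frac{\epsilon^2}{16}\cdot\frac{196n^2}{\epsilon^4}\cdot\frac{\epsilon^2\delta^2}{8n^2}<\delta^2 .$$
The left side is the divergence of the true joint law from $Q$. Pinsker's inequality proves the first claim.

If $\vartheta=\theta_j$, then $d^\top\theta=0$, so the last term of (1) is constant along the line $h+\mathbb Rd$. Under $Q$, given $T$ and this line, $U_j(\theta_j)$ is the continuous distribution function of the position on the line, evaluated at the observed position. It is therefore uniform. ∎

### B.3: Proof of Theorem 2

(a) Put $c_i=s_j(O_i)-\vartheta\in[-2,2]$, $v=\mathbb Ec_1^2\ge\sigma_j^2$ and $\eta=1/(n\tau^2v)\ge1/(nv)$. It suffices to prove the bound $C(\epsilon+\eta)$. Note that $\|d\|^2\le2$.

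Since $-\varphi''=w^{-2}$, Lemma B3 applies with
$$\Lambda=\|d\|^2/\tau^2+\sum_{i\in A}c_i^2,\qquad\rho=(1-3\epsilon/2)^{-2}\le1+9\epsilon .$$
Writing $g=-\ell'(0)$ and using (4), we obtain
$$|U_j(\vartheta)-\Phi(Z_j(\vartheta))|\le18\epsilon+\min\Big\{1,\Big|\frac\Lambda{nv}-1\Big|\Big\}+\frac{|g-\sum_{i=1}^nc_i|}{\sqrt{nv}}.\tag{6}$$

For the middle term, write
$$\frac\Lambda{nv}-1=\|d\|^2\eta-\frac{\sum_{i\notin A}c_i^2}{nv}+\frac{\sum_{i=1}^n(c_i^2-v)}{nv}.$$
The first two summands have mean absolute values at most $2\eta$ and $3\epsilon/2$. The third has second moment at most $4/(nv)\le4\eta$. Because $\min(1,|a+b|)^2\le2|a|+2b^2$, the middle term of (6) has second moment at most $C(\epsilon+\eta)$.

For the last term, $-\varphi'(x)=1/w(x)+\{x-\chi(x)\}/w(x)^2$ gives
$$g-\sum_{i=1}^nc_i=\frac{h^\top d}{\tau^2}+\sum_{i=1}^nc_i\Big\{\frac{\mathbf 1\{i\in A\}}{w(x_i)}-1\Big\}+\sum_{i\in A}c_i\frac{x_i-\chi(x_i)}{w(x_i)^2}.$$
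Given $h$ and the sample, the terms of the first sum are independent and centered. The three parts have second moments at most $2/\tau^2$, $3\epsilon nv$ and $64n^2\mathbb Ey_1^2\le1$. Dividing by $nv$ proves (a).

(b) Given $h$, the variables $f(O_i)\mathbf 1\{i\notin A\}$ are i.i.d., with second moment at most $3\epsilon/2$ and mean
$$h^\top\mathbb E[fs]+\mathbb E\big[f(O_1)\{\chi(x_1)-x_1\}\mid h\big].$$
By the Cauchy–Schwarz inequality, the quantity to be bounded is at most $3\epsilon/2+2n\tau^2\|\mathbb E[fs]\|^2+2n\mathbb Ey_1^2$. The last term is at most $\epsilon/2$ by Lemma B2. ∎

### B.4: Proof of Theorem 3

The idea is that a valid and efficient pivot forces the released sums to fluctuate widely, while deleting few rows cannot move all $p$ sums far.

Give the $\theta_j$ independent priors with density $\varpi(t)=\frac32(1-4t^2)$ on $[-1/2,1/2]$. Expectations now include the prior. Fix $j$ and suppress it. Write $s_i=s_j(O_i)$, with sample mean $\bar s$, and set
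$$\sigma=\sqrt{1-\theta^2},\qquad Z=\sqrt n(\bar s-\theta)/\sigma,\qquad\Psi=\Phi(Z)-\tfrac12 .$$

*Step 1: $\Psi$ is nearly centered given the sample.* The function $f(z)=-\Phi(z)\Phi(-z)/\{2\phi(z)\}$ solves Stein's equation $f'(z)-zf(z)=\Phi(z)-1/2$, and both $f$ and $f'$ are bounded. The likelihood score for $\theta$ is $\sqrt nZ/\sigma$, and $\partial_\theta Z=-\sqrt n/\sigma+Z\theta/\sigma^2$.

As in the van Trees inequality (Gill and Levit, 1995), integrate the $\theta$-derivative of $\varpi\sigma f(Z)$ times the likelihood. The boundary terms vanish, so
$$\sqrt n\,\mathbb E[\Psi\mid\text{sample}]=\mathbb E\Big[f(Z)\frac{(\varpi\sigma)'}{\varpi}+f'(Z)\frac{Z\theta}\sigma\ \Big|\ \text{sample}\Big].$$
Hence $\mathbb E\big|\mathbb E[\Psi\mid\text{sample}]\big|\le C/\sqrt n$. Conditioning also on $A$ does not change the posterior.

*Step 2: $\Psi$ is correlated with the released sum.* Define
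$$S=n^{-1/2}\sum_{i\in A}(s_i-\theta),\qquad H=n^{-1/2}\sum_{i\notin A}(s_i-\bar s).$$
Then $(1-N/n)\sigma Z=S+H$.

We have $\Psi Z\ge0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le C$. The Paley–Zygmund inequality gives $\mathbb E[\Psi\sigma Z]\ge c_0$ for a universal $c_0\in(0,1)$.

Put $k=\epsilon n/c_0^2$ and $G=\{N\le k\}$, so that $\mathbb P(G^c)\le c_0^2$. Since $|\Psi|\le1/2$, we have $\mathbb E[\mathbf 1_{G^c}\Psi\sigma Z]\le c_0/2$. If $\epsilon_0\le c_0^2/2$, then $k\le n/2$ and
$$\mathbb E[\mathbf 1_G\Psi(S+H)]\ge c_0/4 .$$
The variable $\mathbf 1_GH$ is a function of the sample and $A$, bounded by $2k/\sqrt n$. Step 1 gives $|\mathbb E[\mathbf 1_G\Psi H]|\le C\epsilon$. For small enough $\epsilon_0$, it follows that $\mathbb E[\mathbf 1_G\Psi S]\ge c_0/8$.

*Step 3: the released sum must be large.* Given $\theta$, the variable $\mathbf 1_GS$ is a function of $T$. By maximal coupling conditionally on $(\theta,T)$, there is a uniform $U^*$, independent of $(\theta,T)$, that differs from $U_j(\theta_j)$ with probability at most $\delta$. Therefore
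$$\frac{c_0}8\le\mathbb E\big[\mathbf 1_GS\{\Phi(Z)-U^*\}\big]\le(\sqrt\Delta+\sqrt\delta)\sqrt{\mathbb E[\mathbf 1_GS^2]}.\tag{7}$$

*Step 4: the released sums cannot all be large.* Restore the index $j$. For $B\subseteq[n]$, let $\Gamma_B\in\mathbb R^p$ have entries $\sum_{i\in B}\{s_j(O_i)-\theta_j\}$. Given $\theta$, these entries are independent. If $|B|\le k$, they are sub-Gaussian with variance proxy $k$, so $\mathbb E\exp\{\|\Gamma_B\|^2/(4k)\}\le2^{p/2}$.

There are at most $(en/k)^k$ such sets. Jensen's inequality yields
$$\mathbb E\max_{|B|\le k}\|\Gamma_B\|^2\le4k\{k\log(en/k)+p/2\}.$$
Since $(S_j)_j=n^{-1/2}(\Gamma_{[n]}-\Gamma_{A^c})$,
$$\frac1p\sum_j\mathbb E[\mathbf 1_GS_j^2]\le C\{1+n\epsilon^2\log(1/\epsilon)/p\}.$$
Applying (7) to the index with the smallest second moment proves (2).

*Step 5: the consequences.* Let $\epsilon_1=\min\{\epsilon_0,(p/(n\log n))^{1/3}\}$. Either $\epsilon\ge\epsilon_1$, or the scheme also has parameters $(\epsilon_1,\delta,\Delta)$. In the second case, (2) and $\log(1/\epsilon_1)\le C\log n$ give $\Delta+\delta\ge c\epsilon_1$. This proves the lower bound on $\Pi$.

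Inequality (2) also gives $\Pi\ge\min\{\epsilon_0,c/(1+n/p)\}$, so $\Pi\to0$ requires $p=o(n)$. If $A$ is independent of the data, then $\mathbb ES^2\le1$, and (7) gives $\Delta+\delta\ge c$ whenever $\epsilon\le\epsilon_0$.

For the upper bound, apply Theorems 1 and 2 with $\delta=1/n$ and $\epsilon=(p\log n/n)^{1/3}$. If this $\epsilon$ exceeds $1/3$, the bound is trivial. ∎

### B.5: Proof of Theorem 4

Let $\mathcal H_a$ be the set of $j$ for which $H_{aj}$ holds. By Lemma B4,
$$\mathrm{FDR}(\widehat S)\le\sum_{j\in\mathcal H_a}\mathbb E[\gamma_j^aD_j]+\sum_{j\in\mathcal H\setminus\mathcal H_a}\mathbb E[\gamma_j^bD_j].$$

For $j$ in the second sum, $H_{bj}$ holds. Then $\mathbb E_j^b$ is the conditional expectation given $(C_j,h,\xi_1,\dots,\xi_n)$, and $\gamma_j^b$ is a function of these variables. Thus
$$\mathbb E[\gamma_j^bD_j]=\mathbb E[\gamma_j^b\,\mathbb E_j^bD_j]\le\mathbb EB_j .$$

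For $j\in\mathcal H_a$ we have $\theta_j=0$. Under $Q$, the operator $\mathbb E_j^a$ is the conditional expectation given $(T,h_{-j})$, and $\gamma_j^a$ is a function of these variables. The same argument shows that $\sum_{j\in\mathcal H_a}(\gamma_j^aD_j-B_j)$ has nonpositive mean under $Q$.

This sum is a function of $(T,h)$ with values in $[-1,1]$. By Theorem 1, its true mean is at most $2\delta$. Adding the two parts gives $\mathrm{FDR}(\widehat S)\le\mathbb E\sum_jB_j+2\delta\le q+2\delta$. ∎

### B.6: Proof of Theorem 5

By (C2), $\bar P_J$ converges in distribution to $\mu$. Every $r_k$ and $m_k$ is bounded and continuous $\mu$-almost everywhere. By (C1) and the continuous mapping theorem, $r_k(P_J)-r_k(\bar P_J)$ and $m_k(P_J)-m_k(\bar P_J)$ tend to zero in $L^1$.

Let $(r,m)$ be the last pair that qualifies under $\mu$, and put $\varrho=\int r\,d\mu>\kappa$. By regularity, both the provisional rule and the benchmark choose this pair with probability tending to one. Hence $|R|/p\to\varrho$ and $|R\triangle\bar R|/p\to0$ in probability. It remains to show that calibration removes a vanishing fraction of $R$.

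Define
$$G=p(B_J-D_J),\qquad G^a=(m-r)(P_J)/\varrho,\qquad G^b=(m-r)(\bar P_J)/\varrho .$$
These variables are uniformly bounded, because a nonempty $R$ has at least $\kappa p$ elements. Also $G-G^l\to0$ in probability for both $l$.

Under $\mathbb E_J^a$, the variable $P_J^a$ is uniform and $P_J^b$ is fixed. Under $\mathbb E_J^b$, the variable $\bar P_J^b$ is uniform and $\bar P_J^a$ is fixed. Condition (3) therefore gives $\mathbb E_J^lG^l\ge0$, and so
$$(1-\gamma_J^l)\,\mathbb E_J^l[pD_J]=(-\mathbb E_J^lG)_+\le\mathbb E_J^l|G-G^l| .$$

Let $\mathbb E_0$ refer to drawing $J$ uniformly and then sampling from $F_{lJ}$. By (C3), this joint law is mutually contiguous with the true one. Indeed, events whose probabilities tend to zero on average over $j$ have uniformly vanishing probabilities outside $o(p)$ indices.

Under this law, $\mathbb E_J^b$ is a conditional expectation when $l=b$. When $l=a$, Theorem 1 shows that $\mathbb E_J^a$ preserves the means of bounded functions of $(J,T,h)$ up to $O(\delta)$. In both cases,
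$$\mathbb E_0[(1-\gamma_J^l)\,pD_J]\le\mathbb E_0|G-G^l|+O(\delta)\to0 .$$
Contiguity and boundedness transfer this conclusion to the true law. Thus the average of $1-\min(\gamma_j^a,\gamma_j^b)$ over $j\in R$ tends to zero in probability.

Fix $t\in(0,1)$ and let $R'=\{j\in R:\min(\gamma_j^a,\gamma_j^b)\ge t\}$. With probability tending to one, $|R'|\ge t|R|$. Then $W_j|R'|\ge t^2$ for all $j\in R'$, so $R'\subseteq\widehat S\subseteq R$ whenever $\zeta\le t^2$. Letting $t\uparrow1$ completes the proof. ∎

### B.7: Proof of Theorem 6

Put $v=1+\lambda^2$. Given $\mathbf M_i'=m$,
$$\mathbf M_i\sim N\big(\mu_i+(m-\mu_i)/v,\ \lambda^2\Sigma/v\big).$$
The conditional law of $M_{i,-j}$ does not involve $m_j$, so $H_{bj}$ is preserved. Independent noise also preserves $H_{aj}$.

Mutual information is invariant under whitening, so assume $\Sigma=I$. Given $\mathbf M_i'=m$, write $\mathbf M_i$ as its conditional mean plus $\lambda G/\sqrt v$, with $G$ standard normal. Let $k_i(y\mid m)=\mathbb P(Y_i=y\mid\mathbf M_i'=m)$. For each $y$ of positive probability, this function of $m$ is smooth and positive. Differentiating the Gaussian density gives
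$$\nabla_m\log k_i(y\mid m)=\frac z{\lambda\sqrt v},\qquad z=\mathbb E[G\mid Y_i=y,\mathbf M_i'=m].$$
By Jensen's inequality,
$$e^{\|z\|^2}\le\mathbb E[e^{z^\top G}\mid y,m]\le e^{\|z\|^2/2}/k_i(y\mid m).$$
Hence $\|z\|^2\le2\log\{1/k_i(y\mid m)\}$, and averaging over $y$ yields
$$\mathbb E\|\nabla_m\log k_i\|^2\le\frac{2\log L}{\lambda^2v}.$$
This step is the argument of Barnes et al. (2020) for quantized observations.

The vector $\mathbf Z^a$ is normal with identity covariance and is independent of $\mathbf M^\perp=(I-uu^\top)\mathbf M'$. Its conditional density given $T'$ is proportional to its marginal density times
$$\prod_ik_i\big(Y_i\mid\mathbf M_i^\perp+\sqrt v\,u_i\mathbf Z^a\big).$$
Given $\mathbf M'$, the vectors $\nabla_m\log k_i(Y_i\mid\mathbf M_i')$ are independent and centered. Lemma B1 with $\tau=1$ now gives
$$I(\mathbf Z^a;T')\le\frac v2\sum_iu_i^2\,\mathbb E\|\nabla_m\log k_i\|^2\le\frac{\log L}{\lambda^2}.$$

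Finally, let an event have probability $b$ under the joint law and at most $e^{-K}$ under the product of the marginals. The data processing inequality gives $I(\mathbf Z^a;T')\ge bK-\log2$, which proves the last claim. This use of mutual information to control selection effects follows Russo and Zou (2016). ∎
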